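# Size of the Newton Subproblem for Set Optimization Problems with a Strongly Convex Function over a Grid of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method for set optimization solves, at each iterate $x$, a subproblem with one block for every minimal element of the image set $F(x)$. In this paper, we determine how many blocks there can be when $F(x)$ consists of the values of a strongly convex, twice continuously differentiable function $f:\mathbb R^n\to\mathbb R^m$ on a cubic grid of $(N+1)^n$ scenarios. For every closed, convex, pointed and solid ordering cone, we prove that there are $O(N^{\gamma}\log^nN)$ minimal elements, where
$$\gamma=\sum_{i=0}^{n-1}2^{-\lfloor i/(m-1)\rfloor}<2(m-1).$$
For two objectives, $\gamma=2-2^{1-n}$. The logarithm disappears when the efficient set of $f$ lies in the interior of the scenario cube, and then facility location problems attain the order $N^\gamma$. The proof combines a packing argument for scalarizing weights with repeated use of the flatness theorem. We also show that, for $n\ge m$, a residual set of location problems attains the exponent $\gamma$ along a sequence of grids, whereas almost every location problem has the smaller exponent $2n(m-1)/(n+m-1)$.

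## 1. Introduction

A set optimization problem of finite cardinality has the form
$$\text{Minimize } F(x)=\{f^1(x),\dots,f^p(x)\}\subset\mathbb R^m\quad\text{over }x\in\mathbb R^n,$$
where sets are compared by the lower set less relation of a cone $K$. Bouza et al. [4] gave a steepest descent method for it. Ghosh et al. [12] gave a Newton method for $K$-strongly convex functions $f^i$. At an iterate $x$, that method selects an index $a_j$ for each of the $w(x)$ minimal elements of $F(x)$ and solves
$$\min_{v\in\mathbb R^n}\ \max_{1\le j\le w(x)}\Psi_e\Big(\nabla f^{a_j}(x)^\top v+\tfrac12v^\top\nabla^2f^{a_j}(x)v\Big),\tag{1}$$
where $\Psi_e$ is the Gerstewitz function. Thus $w(x)$ is the size of the subproblem. Later methods [15, 16] use the same selection of indices, and $\max_xw(x)$ copies of the objective make the vectorization scheme of [11] exact for weakly minimal solutions. We know of no estimate of $w(x)$ in this literature other than $w(x)\le p$.

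In the usual test problems, $p$ is large because a continuous parameter has been sampled. After an affine change of variables, the robust facility location problem of [12, Example 5.5] has the form
$$F_N(x)=\{f(x+u):u\in U_N\},\qquad U_N=\{0,\tfrac1N,\dots,1\}^n.\tag{2}$$
This is a discretized model of decision uncertainty [10], with $p=(N+1)^n$. We ask: *how fast can the Newton subproblem grow as the grid is refined?*

Convexity alone gives no restriction. If $K=\mathbb R^2_+$ and $f(y)=(a^\top y,-a^\top y)$, where the entries of $a$ are rationally independent, then all $p$ values are distinct and minimal. The strong convexity assumed in [12] changes the answer.

The closest earlier results fall into four groups.

1. *Enumeration.* De Santis and Eichfelder [9] compute the whole efficient set of a strictly convex quadratic integer problem in finitely many steps. De Loera et al. [8] count the Pareto optima of integer linear programs algorithmically in fixed dimension.
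2. *Proximity.* For two convex quadratic objectives, Ondes and Hunter [14] show that the efficient set of a sample of dispersion $t$ lies within $O(\sqrt t)$ of the true efficient set. Counting the grid points in such a tube around a set of dimension $m-1$ gives the exponent $(n+m-1)/2$, which is unbounded in $n$.
3. *Random data.* Smoothed analysis bounds the expected number of Pareto optima for randomly perturbed linear objectives in binary variables; see [5].
4. *Extreme lattice points.* Vertices of integer hulls are counted in [1, 2, 7]. We borrow the use of the flatness theorem on small caps from Bárány and Larman [2], and the dyadic decomposition near the boundary from Cook et al. [7]. Their bounds do not apply here, since minimal elements need not be extreme points.

In this article, we find the exact worst-case exponent for all $n$, $m$ and $K$ (Theorems 4.4 and 5.1). It is smaller than the proximity exponent whenever $n\ge2m-1$, and it stays bounded as $n\to\infty$. We also find the exponent for almost every location problem (Theorem 5.2). For two objectives, the exponents of $N$ compare as follows.

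| $n$ | All scenarios | Proximity | Worst case | Almost every location problem |
|---|---|---|---|---|
| $2$ | $2$ | $3/2$ | $3/2$ | $4/3$ |
| $3$ | $3$ | $2$ | $7/4$ | $3/2$ |
| $4$ | $4$ | $5/2$ | $15/8$ | $8/5$ |
| $n$ | $n$ | $(n+1)/2$ | $2-2^{1-n}$ | $2n/(n+1)$ |

Section 2 fixes notation and states the classical results that we use. Section 3 derives conditions satisfied by weakly minimal grid points. Section 4 proves the upper bound, and Section 5 proves its sharpness. Section 6 concludes.

## 2. Preliminaries and Definitions

The following notation is used throughout.

- $K\subset\mathbb R^m$, $m\ge2$, is a closed, convex, pointed and solid cone with dual cone $K^*$, and $e\in\operatorname{int}K$.
- $y\preceq y'$ means $y'-y\in K$, and $y\prec y'$ means $y'-y\in\operatorname{int}K$. For sets, $Y\preceq^lY'$ means $Y'\subseteq Y+K$.
- An element $y\in Y$ is *minimal* if no other $y'\in Y$ has $y'\preceq y$, and *weakly minimal* if no $y'\in Y$ has $y'\prec y$. The number of minimal elements of $F_N(x)$ is $w_N(x)$.
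- $s=m-1$, $\pi$ is the orthogonal projection onto $e^\perp$, and $\mathbb B$ is the closed unit ball of $e^\perp$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|y\|_M=(y^\top My)^{1/2}$ for a symmetric positive definite operator $M$ on $e^\perp$.
- $B=\{\lambda\in K^*:\lambda^\top e=1\}$. This set is compact, convex and $s$-dimensional. We fix $\lambda^0$ and $\kappa>0$ with $\lambda^0+2\kappa\mathbb B\subseteq B$.
- A subspace $V\subseteq\mathbb R^n$ is *rational* if integer vectors span it. Then $\Delta(V)\ge1$ is the determinant of the lattice $V\cap\mathbb Z^n$, and $\mu(V)$ is the least $\mu$ such that integer vectors of length at most $\mu$ span $V$. We put $\Delta(\{0\})=1$ and $\mu(\{0\})=0$.

**Definition 2.1** (Gerstewitz function). For $y\in\mathbb R^m$,
$$\Psi_e(y)=\min\{t:y\preceq te\}=\max_{\lambda\in B}\lambda^\top y.$$
Thus $y\preceq0$ if and only if $\Psi_e(y)\le0$, and $y\prec0$ if and only if $\Psi_e(y)<0$.

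**Definition 2.2** (Growth exponent). For $j\ge1$, let $\gamma_j=\sum_{i=0}^{j-1}2^{-\lfloor i/s\rfloor}$, and put $\gamma=\gamma_n$. Equivalently,
$$\gamma_j=j\quad(j\le s),\qquad\gamma_{j+s}=s+\tfrac12\gamma_j\quad(j\ge1).\tag{3}$$

**Proposition 2.3** (See [3, 6]).

(i) (John) *If $W\subset e^\perp$ is a convex body with $W=-W$ and $r>0$, then some symmetric positive definite operator $T$ satisfies $r\mathbb B\subseteq TW\subseteq\sqrt s\,r\mathbb B$.*

(ii) (Flatness) *There is a constant $\omega_n$ with the following property. Let $V\ne\{0\}$ be rational, and let $S\subset V$ be nonempty, compact, convex and free of integer points. Then some nonzero $\nu\in V$ has $\nu^\top v\in\mathbb Z$ for all $v\in V\cap\mathbb Z^n$, and $|\nu^\top(y-y')|\le\omega_n$ for all $y,y'\in S$.*

(iii) (Minkowski) *The successive minima $t_1\le\dots\le t_n$ of a convex body $G=-G\subset\mathbb R^n$ with respect to $\mathbb Z^n$ satisfy $t_1\cdots t_n\operatorname{vol}(G)\le2^n$.*

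If $S$ in (ii) has empty interior in $V$, one applies the usual statement to a small neighbourhood of $S$.

**Lemma 2.4.** *Let a lattice of rank $t$ and determinant $\Delta$ contain $t$ independent vectors of length at most $d$. Then a subset of it of diameter at most $d$ has at most $(t+2)^td^t/\Delta$ points.*

*Proof.* Each Voronoi cell has volume $\Delta$ and lies within distance $td/2$ of its centre. The cells of the given points have disjoint interiors and lie in a ball of radius $(1+t/2)d$. ∎

> **Assumption 2.5.** The function $f:\mathbb R^n\to\mathbb R^m$ in (2) is twice continuously differentiable, and there is $\rho>0$ such that $v^\top\nabla^2f(y)v\succeq\rho\|v\|^2e$ for all $y,v\in\mathbb R^n$.

This is the standing assumption of [12], applied to (2). Each $\lambda^\top f$ with $\lambda\in B$ is then $\rho$-strongly convex. The minimizers of these functions form the efficient set of $f$, which we denote by $E(f)$.

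If $n<m$, then $\gamma=n$ and the upper bound is trivial. It is attained whenever $E(f)$ has an interior point in the scenario cube, as happens for location problems whose sites span a full-dimensional polytope there. **From now on, $n\ge m$.**

## 3. Optimality Conditions on the Grid

Fix $x\in\mathbb R^n$ and $N\ge2$. Choose $L$ such that
$$\|\nabla f(y)\|\le L,\qquad v^\top\nabla^2f(y)v\preceq L\|v\|^2e\qquad(y\in x+[0,1]^n,\ v\in\mathbb R^n).$$
We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $n,K,e,\rho,L$. Put
$$D=[0,N]^n,\qquad\phi(z)=N^2f(x+z/N),\qquad g=\pi\phi.$$
On $D$, the map $\phi$ is $LN$-Lipschitz, and the Hessian of each $\lambda^\top\phi$, $\lambda\in B$, has eigenvalues in $[\rho,L]$. Let
$$Z=\{z\in D\cap\mathbb Z^n:\text{no }z'\in D\cap\mathbb Z^n\text{ has }\phi(z')\prec\phi(z)\}.$$
This is the weakly efficient set of a multiobjective integer program, and $w_N(x)\le|Z|$.

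A point of $Z$ may still be dominated by non-integer points. The next definition measures by how much.

**Definition 3.1** (Gap along a subspace). For $z\in D$ and a subspace $V$, let
$$\tau_V(z)=\max_{y\in D\cap(z+V)}\ \min_{\lambda\in B}\ \lambda^\top(\phi(z)-\phi(y))\ \ge0.$$

The gap does not increase when $V$ is replaced by a smaller subspace. By the minimax theorem, there are $y_z\in D\cap(z+V)$ and $\lambda_z\in B$, depending on $V$, such that
$$\phi(y_z)+\tau_V(z)e\preceq\phi(z),\qquad\lambda_z^\top(\phi(z)-\phi(y))\le\tau_V(z)\quad\text{for all }y\in D\cap(z+V).\tag{4}$$

**Definition 3.2** (Deep set). A set $X\subseteq Z$ is *deep* if $z+z'-z''\in D$ for all $z,z',z''\in X$.

Every subset of a deep set is deep.

**Lemma 3.3.** *Let $X$ be a deep set contained in a translate of $V$. For all $z,z',z''\in X$,*

(i) $\phi(z+z'-z'')\preceq\phi(z)+\phi(z')-\phi(z'')+L(\operatorname{diam}X)^2e$;

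(ii) $|\lambda_z^\top(\phi(z')-\phi(z''))|\le\tau_V(z)+L(\operatorname{diam}X)^2$;

(iii) $(\lambda_z-\lambda_{z'})^\top(g(z)-g(z'))\le2\tau_V(z)+2\tau_V(z')-\frac\rho2\|z-z'\|^2$.

*Proof.* The parallelogram with vertices $z''$, $z$, $z+z'-z''$, $z'$ lies in $D$. Integrating the mixed second derivative of each $\lambda^\top\phi$ over it gives (i).

For (ii), insert $y=z+z'-z''$ in (4) and use (i). Then exchange $z'$ and $z''$.

For (iii), insert $y=(z+z')/2$ in (4). Strong convexity gives
$$\lambda_z^\top(\phi(z)-\phi(z'))\le2\tau_V(z)-\tfrac\rho4\|z-z'\|^2.$$
Add the same inequality with $z$ and $z'$ exchanged, and note that $\lambda_z-\lambda_{z'}\in e^\perp$. ∎

**Lemma 3.4.** *The set $Z$ is a union of $\lesssim\log^nN$ deep sets. If $E(f)\subseteq x+[\sigma,1-\sigma]^n$ for some $\sigma>0$, then the number of deep sets can be bounded in terms of $n,K,e,\rho,L,\sigma$ alone.*

*Proof.* Cover $\{0,\dots,N\}$ by $\{0\}$, the sets $[2^j,2^{j+1})\cap[0,N/2]$ for $j\ge0$, and their images under $t\mapsto N-t$. If $a,b,c$ belong to one of these $O(\log N)$ sets, then $a+b-c\in[0,N]$. Their Cartesian products give the first assertion.

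For the second, let $z\in Z$ and $V=\mathbb R^n$. Round $y_z$ to a nearest integer point $z'\in D$. Then $\phi(z')\preceq\phi(z)+(CN-\tau_V(z))e$ with $C\lesssim1$, so $\tau_V(z)\le CN$. The minimizer $y^*$ of $\lambda_z^\top\phi$ lies in $[\sigma N,(1-\sigma)N]^n$, and (4) gives $\frac\rho2\|z-y^*\|^2\le CN$.

For large $N$, it follows that $Z\subseteq[\sigma N/2,N-\sigma N/2]^n$. Cut this cube into boundedly many cubes of side at most $\sigma N/2$. Each meets $Z$ in a deep set. For the remaining values of $N$, use singletons. ∎

## 4. Splitting Procedure and Its Analysis

We count a deep set by splitting it repeatedly into small pieces that lie in lattice planes of lower dimension. Each piece carries a length scale $r$ and an operator $M$, which records the directions in which its image is known to be thin.

**Definition 4.1** (Cell). Let $\Theta\ge1$. A *$\Theta$-cell* $(X,V,r,M)$ consists of a nonempty deep set $X$ contained in a translate of a rational subspace $V$, a number $r>0$, and a symmetric positive definite operator $M$ on $e^\perp$, such that
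$$\max\big\{\|z-z'\|,\ \|g(z)-g(z')\|_M,\ \tau_V(z)^{1/2},\ \mu(V)\big\}\le\Theta r\qquad\text{for all }z,z'\in X.$$

In the next proposition and its proof, the implied constants may also depend on $\Theta$.

**Proposition 4.2** (Splitting of a cell). *Let $(X,V,r,M)$ be a $\Theta$-cell with $V\ne\{0\}$. There are a partition of $X$ into groups $X_\alpha$, numbers $d_\alpha$, rational subspaces $V_\alpha\subsetneq V$ and vectors $\zeta_\alpha\in e^\perp$ with the following properties. Put $M_\alpha=M+\zeta_\alpha\zeta_\alpha^\top$, and let $H_\alpha$ be the number of translates of $V_\alpha$ that meet $X_\alpha$. Then*

(a) $1\lesssim d_\alpha\lesssim r$, $\ \sum_\alpha d_\alpha^s\lesssim r^s$, *and* $\|\zeta_\alpha\|\lesssim1/d_\alpha$;

(b) *every nonempty intersection $X'$ of $X_\alpha$ with a translate of $V_\alpha$ gives a $\Theta'$-cell $(X',V_\alpha,d_\alpha,M_\alpha)$, where $\Theta'\lesssim1$;*

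(c) $H_\alpha\lesssim(\det M_\alpha/\det M)^{1/2}$;

(d) $H_\alpha\lesssim d_\alpha^{\,\dim V-\dim V_\alpha}\,\Delta(V_\alpha)/\Delta(V)$.

*Proof.* **Step 1: coordinates on the cell.** Let $W$ be the convex hull of the vectors $g(z)-g(z')$, $z,z'\in X$, together with a sufficiently small ball about $0$ in $e^\perp$. By Definition 4.1 and Lemma 3.3(ii),
$$\|y\|_M\lesssim r,\qquad|(\lambda_z-\lambda_{z'})^\top y|\lesssim r^2\qquad(y\in W,\ z,z'\in X).$$
Take $T$ from Proposition 2.3(i). Since $T^{-1}(r\mathbb B)\subseteq W$, we obtain
$$\|y\|_M\lesssim\|Ty\|\quad(y\in e^\perp),\qquad\|T^{-1}(\lambda_z-\lambda_{z'})\|\lesssim r.$$
Following Minty's parametrization of monotone relations [13], define
$$\xi(z)=Tg(z)-T^{-1}(\lambda_z-\lambda^0)\in e^\perp.$$
Then $\operatorname{diam}\xi(X)\lesssim r$. Expanding the square and using Lemma 3.3(iii) gives
$$\|T(g(z)-g(z'))\|^2+\rho\|z-z'\|^2\le\|\xi(z)-\xi(z')\|^2+4\tau_V(z)+4\tau_V(z').\tag{5}$$

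**Step 2: the groups.** Put $\chi=\sqrt{12/\rho}$ and
$$d(z)=\max\{\tau_V(z)^{1/2},\ \mu(V)/(2\chi)\}.$$
Since $\mu(V)\ge1$, we have $1\lesssim d(z)\lesssim r$.

Among the points not yet assigned to a group, choose $z_\alpha$ with the largest value $d_\alpha=d(z_\alpha)$. Let $X_\alpha$ consist of all unassigned $z$ with $\|\xi(z)-\xi(z_\alpha)\|\le d_\alpha$. Repeat until $X$ is exhausted.

The balls with centres $\xi(z_\alpha)$ and radii $d_\alpha/2$ are disjoint and lie in a ball of radius $\lesssim r$. Hence $\sum_\alpha d_\alpha^s\lesssim r^s$. By (5), all $z,z'\in X_\alpha$ satisfy
$$\|z-z'\|\le\chi d_\alpha,\qquad\|g(z)-g(z')\|_M\lesssim d_\alpha,\qquad\tau_V(z)\le d_\alpha^2.\tag{6}$$

**Step 3: a lattice direction for each group.** Fix $\alpha$, and write $d=d_\alpha$ and $z_0=z_\alpha$. We shall find $\nu\in V$, with integer values on $V\cap\mathbb Z^n$, and $\eta\in e^\perp$ such that
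$$\|\eta\|\lesssim d^{-2},\qquad|\nu^\top(z-z_0)-\eta^\top(g(z)-g(z_0))|\lesssim1\quad(z\in X_\alpha),\tag{7}$$
and such that
$$V_\alpha:=\operatorname{span}\{v\in V\cap\mathbb Z^n:\|v\|\le\chi d,\ \nu^\top v=0\}$$
is a proper subspace of $V$.

If $d=\mu(V)/(2\chi)$, take $\nu=0$ and $\eta=0$. Then $V_\alpha\ne V$, because $\chi d<\mu(V)$.

Otherwise, $\tau_V(z_0)=d^2$. The compact convex set
$$S=\{y\in D\cap(z_0+V):\phi(y)+\tfrac12d^2e\preceq\phi(z_0)\}$$
contains $y_0:=y_{z_0}$. It contains no integer point, since $z_0\in Z$. Apply Proposition 2.3(ii) to $S-z_0$ to obtain $\nu\ne0$. Then $V_\alpha\ne V$.

To find $\eta$, let $\Gamma\subset\mathbb R\times e^\perp$ be the convex hull of $\{0\}\times d^2\mathbb B$ and the points
$$\pm\big(\nu^\top(z-z_0),\ g(z)-g(z_0)\big),\qquad z\in X_\alpha.$$
For a suitable positive $C_1\lesssim1$, every point of $\Gamma$ has the form $(\nu^\top(y-z_0),\pi b)$ with
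$$y\in D\cap(z_0+V),\qquad\phi(y)\preceq\phi(z_0)+b,\qquad\lambda_{z_0}^\top b\le C_1d^2.\tag{8}$$
Indeed, the pairs $(y,b)$ satisfying (8) form a convex set. The generators of $\Gamma$ come from the pairs
$$\big(z,\ \phi(z)-\phi(z_0)\big),\qquad\big(2z_0-z,\ \phi(z_0)-\phi(z)+L\chi^2d^2e\big),\qquad\big(z_0,\ b'+\Psi_e(-b')e\big),$$
where $z\in X_\alpha$ and $b'\in d^2\mathbb B$. The first two satisfy (8) by (6) and Lemma 3.3(i), (ii), applied to $X_\alpha$. The third does so because its second entry lies in $K$ and has norm $\lesssim d^2$.

Suppose that $(t,0)\in\Gamma$, and let $(y,b)$ represent it. Then $b$ is a multiple of $e$, so $b\preceq C_1d^2e$. With $\theta=1/(2+2C_1)$, convexity gives
$$\phi(y_0+\theta(y-y_0))\preceq\phi(z_0)+\big(\theta C_1-(1-\theta)\big)d^2e=\phi(z_0)-\tfrac12d^2e.$$
Thus $y_0+\theta(y-y_0)\in S$, and $|\nu^\top(y-y_0)|\le\omega_n/\theta$. The same argument applies to the pair $(z_0,0)$. Hence $|t|\le2\omega_n/\theta$.

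Put $C_2=1+2\omega_n/\theta$, so that $(C_2,0)\notin\Gamma$. Choose a linear functional that is larger at $(C_2,0)$ than on the compact convex set $\Gamma$. Its coefficient of $t$ is positive because $0\in\Gamma$, so we may write it as $(t,q)\mapsto t-\eta^\top q$. Since $\Gamma=-\Gamma$, we have $|t-\eta^\top q|\le C_2$ on $\Gamma$. Evaluating at the generators proves (7).

**Step 4: the estimates.** Put $\zeta_\alpha=d\eta$. This completes (a).

By (6), two points $z,z'\in X_\alpha$ lie in the same translate of $V_\alpha$ if and only if $\nu^\top(z-z')=0$. In that case, (7) gives $|\zeta_\alpha^\top(g(z)-g(z'))|\lesssim d$. Together with (6), $\tau_{V_\alpha}\le\tau_V$ and $\mu(V_\alpha)\le\chi d$, this proves (b).

The number $H_\alpha$ equals the number of values taken on $X_\alpha$ by the integer $\nu^\top(z-z_0)$. By (6) and (7), these values have modulus $\lesssim1+\|\zeta_\alpha\|_{M^{-1}}$. Since $\det M_\alpha/\det M=1+\|\zeta_\alpha\|^2_{M^{-1}}$, we obtain (c).

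Finally, project $V\cap\mathbb Z^n$ orthogonally onto $V\cap V_\alpha^\perp$. The image is a lattice of determinant $\Delta(V)/\Delta(V_\alpha)$. Its vectors of length at most $\mu(V)\le2\chi d$ span $V\cap V_\alpha^\perp$. The image of $X_\alpha-z_0$ has $H_\alpha$ points and diameter at most $\chi d$, so Lemma 2.4 gives (d). ∎

### 4.1. Counting analysis

Over $s$ successive losses of dimension, estimate (d) produces a product of $s$ scales, and estimate (c) produces its reciprocal. Multiplying the two eliminates the scales and yields the recursion (3).

**Proposition 4.3.** *Every deep set $X$ satisfies $|X|\lesssim N^\gamma$.*

*Proof.* We may assume $X\ne\emptyset$. Then $(X,\mathbb R^n,N,N^{-2}I)$ is a $\Theta$-cell with $\Theta\lesssim1$. Split it by Proposition 4.2, and keep splitting every cell whose subspace has dimension greater than $s$. This gives a tree of depth at most $n-s$ whose leaves partition $X$. As the depth is bounded, all constants depend only on $n,K,e,\rho,L$.

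Give the root mass $1$. Give each child that comes from the group $\alpha$ the fraction $d_\alpha^s/(H_\alpha\sum_\beta d_\beta^s)$ of its parent's mass. The masses of the leaves sum to $1$. It therefore suffices to show that a leaf of mass $\mathfrak m$ has $\lesssim\mathfrak mN^\gamma$ points.

Let $(X_i,V_i,r_i,M_i)$, $0\le i\le\ell$, be the path from the root to this leaf. Let $H_i$ be the number $H_\alpha$ at the $i$-th step. Put
$$c_i=n-\dim V_i,\qquad P_i=\frac{H_1\cdots H_i}{\Delta(V_i)},\qquad P_0=1.$$
Then $0=c_0<\dots<c_{\ell-1}<n-s\le c_\ell$. Define
$$\delta_j=r_i,\quad Q_j=P_i\,r_i^{\,j-c_i}\quad(c_{i-1}<j\le c_i),\qquad\delta_j=N,\quad Q_j=N^j\quad(j\le0).$$
By (a), $\mathfrak m\gtrsim(r_\ell/N)^s/(H_1\cdots H_\ell)$. By Lemma 2.4, $|X_\ell|\lesssim r_\ell^{\,n-c_\ell}/\Delta(V_\ell)$. Hence
$$|X_\ell|/\mathfrak m\lesssim N^sQ_{n-s}.\tag{9}$$

Estimate (d) says that $P_i\lesssim r_i^{\,c_i-c_{i-1}}P_{i-1}$. Thus $Q_j\lesssim\delta_jQ_{j-1}$ for all $j\le c_\ell$, and
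$$Q_j\lesssim\delta_j\delta_{j-1}\cdots\delta_{j-s+1}\,Q_{j-s}.\tag{10}$$

For the second estimate, let $c_{i-1}<j\le c_i$. Using $r_i\gtrsim1$, $\Delta(V_i)\ge1$ and (c), we get
$$Q_j\lesssim H_1\cdots H_i\lesssim N^s(\det M_i)^{1/2}.$$
Put $M_l=M_0$ and $r_l=N$ for $l<0$. By (a), $r_{l'}\lesssim r_l$ whenever $l'\ge l$, and $\|M_l\|\lesssim r_l^{-2}$.

For $0\le t<s$, the operator $M_i-M_{i-t}$ has rank at most $t$. By the Courant–Fischer theorem, the $(t+1)$-th largest eigenvalue of $M_i$ is therefore at most $\|M_{i-t}\|\lesssim r_{i-t}^{-2}$. Since the $c_l$ increase strictly, $\delta_{j-t}=r_l$ for some $l\ge i-t$. So $\delta_{j-t}\lesssim r_{i-t}$, and that eigenvalue is $\lesssim\delta_{j-t}^{-2}$. Consequently,
$$Q_j\lesssim\frac{N^s}{\delta_j\delta_{j-1}\cdots\delta_{j-s+1}}.\tag{11}$$

Multiplying (10) and (11) gives
$$Q_j^2\lesssim N^sQ_{j-s}\qquad(1\le j\le n-s).$$
For $-s<j\le0$, we have $Q_j=N^{\gamma_{j+s}-s}$ by definition. Induction and (3) now give $Q_j\lesssim N^{\gamma_{j+s}-s}$ for $1\le j\le n-s$. Taking $j=n-s$ in (9) completes the proof. ∎

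Lemma 3.4 and Proposition 4.3 give the main result.

**Theorem 4.4** (Upper bound). *Under Assumption 2.5, for all $N\ge2$,*
$$w_N(x)\le|Z|\le CN^\gamma\log^nN,$$
*where $C$ depends only on $n,K,e,\rho,L$. If $E(f)\subseteq x+[\sigma,1-\sigma]^n$ with $\sigma>0$, then*
$$w_N(x)\le|Z|\le C'N^\gamma,$$
*where $C'$ depends in addition on $\sigma$.*

**Corollary 4.5.** *Fix $f$ and $x_0$. There is a constant $C$ such that, for every $N\ge2$, each subproblem (1) formed by the Newton method of [12] for $F_N$ from $x_0$ has at most $CN^\gamma\log^nN$ blocks.*

*Proof.* The line search of that method ensures $F_N(x_{k+1})\preceq^lF_N(x_k)$. Since $f(x_0)\in F_N(x_0)$, every iterate lies in the set $\{y:f(y)\preceq f(x_0)\}-[0,1]^n$. This set is compact and independent of $N$, so one constant $L$ serves for all $k$ and $N$. ∎

*Remark 1.* Theorem 4.4 concerns one point $x$ at a time. It therefore applies to any map $F(x)=\{\tilde f(x,u):u\in U_N\}$ for which $\tilde f(x,\cdot)$ satisfies Assumption 2.5. In that case, $n$ is the dimension of $u$.

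## 5. Sharpness for Facility Location Problems

For $A\in\mathbb R^{m\times n}$, let
$$f_A(y)=\tfrac12\|y\|^2e-Ay.$$
This function satisfies Assumption 2.5 with $\rho=1$, and $E(f_A)=A^\top B$. If $K=\mathbb R^m_+$ and $e=(1,\dots,1)^\top$, its components differ by constants from $\frac12\|y-l_j\|^2$, where the sites $l_j$ are the rows of $A$. This is the location model of [4, 12], with $m$ sites in $\mathbb R^n$.

We take $x=0$ and write $w_N(A)$ for the number of minimal elements. The matrix $A$ ranges over the nonempty bounded open set
$$\mathcal A=\{A:A^\top B\subset(0,1)^n,\ \operatorname{rank}(\pi A)=s\}.$$
In this section, implied constants may depend on $A$, but not on $N$.

Here $\phi(z)=\frac12\|z\|^2e-NAz$, so
$$\Psi_e(\phi(z+v)-\phi(z))=\tfrac12\|v\|^2+\max_{\lambda\in B}(z-NA^\top\lambda)^\top v.\tag{12}$$
For each $\lambda\in B_0:=\lambda^0+\kappa\mathbb B$, we have $\lambda+\kappa\mathbb B\subseteq B$, and therefore
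$$\Psi_e(\phi(z+v)-\phi(z))\ge\tfrac12\|v\|^2+\kappa N\|\pi Av\|-|(z-NA^\top\lambda)^\top v|.\tag{13}$$

Call $z\in D\cap\mathbb Z^n$ *strict* if $\Psi_e(\phi(z')-\phi(z))>0$ for every other $z'\in D\cap\mathbb Z^n$. The values at strict points are minimal and pairwise distinct, so there are at most $w_N(A)$ strict points.

**Theorem 5.1** (Lower bound).

(i) *Let $A\in\mathcal A$, and suppose that the kernel of $\pi A$ is rational. Then there are matrices $A_N\to A$ and a constant $c>0$ such that $w_N(A_N)\ge cN^\gamma$ for all large $N$.*

(ii) *For every $A$ in a residual subset of $\mathcal A$,*
$$\limsup_{N\to\infty}\frac{\log w_N(A)}{\log N}=\gamma.$$

*Proof.* (i) Choose a basis $b_0,\dots,b_{n-1}$ of $\mathbb Z^n$ such that $b_s,\dots,b_{n-1}$ span the kernel of $\pi A$. The vectors $a_l=\pi Ab_l$, $0\le l<s$, form a basis of $e^\perp$. Put $R_i=N^{2^{-\lfloor i/s\rfloor}}$, and define
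$$A_Nb_i=Ab_i\quad(i<s),\qquad A_Nb_i=Ab_i+\frac{R_i}{N}\,a_{i\bmod s}\quad(i\ge s).$$
Then $A_N\to A$. For an integer vector $v=\sum_iv_ib_i$, with congruences taken modulo $s$,
$$N\pi A_Nv=\sum_{l=0}^{s-1}\Big(\sum_{i\equiv l}R_iv_i\Big)a_l.$$

We claim that, for each $l$,
$$\Sigma:=\sum_{i\equiv l}R_i|v_i|\le3\Big|\sum_{i\equiv l}R_iv_i\Big|+6n\sum_{i\equiv l}v_i^2.\tag{14}$$
Assume $\Sigma>0$. Let $j$ be the first index of the class with $v_j\ne0$, and put $\Sigma'=\Sigma-R_j|v_j|$. If $\Sigma'\le\frac12R_j|v_j|$, the first term on the right of (14) is at least $\Sigma$. Otherwise, $\Sigma\le3\Sigma'$ and $R_j\le2\Sigma'$. Every later index $i$ of the class has $R_i^2\le R_j$, so the Cauchy–Schwarz inequality gives
$$\Sigma'^2\le nR_j\sum_{i\equiv l}v_i^2\le2n\Sigma'\sum_{i\equiv l}v_i^2.$$
This proves (14).

Summing over $l$, we find a constant $C$ with
$$\sum_iR_i|v_i|\le C\big(\tfrac12\|v\|^2+\kappa N\|\pi A_Nv\|\big)\qquad(v\in\mathbb Z^n).$$
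Consider the integer points $z$ such that
$$|b_i^\top(z-NA_N^\top\lambda^0)|\le\varepsilon R_i\qquad(0\le i<n).$$
For a small fixed $\varepsilon<1/C$ and all large $N$, they lie in $D$, and they are strict by (13) applied to $A_N$. The map $z\mapsto(b_i^\top z)_i$ is a bijection of $\mathbb Z^n$. Hence, for large $N$, there are at least $\prod_i\lfloor2\varepsilon R_i\rfloor\ge\varepsilon^nN^\gamma$ such points.

(ii) Let $\mathcal O_j$ be the set of $A\in\mathcal A$ that have more than $N^{\gamma-1/j}$ strict points for some $N\ge j$. Strictness consists of finitely many strict inequalities, so $\mathcal O_j$ is open. The matrices in (i) are dense in $\mathcal A$: write $\pi A$ in a basis of $e^\perp$ and approximate its entries by rationals. By the proof of (i), $\mathcal O_j$ is dense as well. On $\bigcap_j\mathcal O_j$, the upper limit is at least $\gamma$. By Theorem 4.4, it is at most $\gamma$. ∎

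For large $N$, the functions $f_{A_N}$ admit common constants $\rho$, $L$ and $\sigma$. The second bound of Theorem 4.4 is therefore optimal up to a constant factor.

**Theorem 5.2** (Almost every location problem). *For Lebesgue-almost every $A\in\mathcal A$,*
$$\lim_{N\to\infty}\frac{\log w_N(A)}{\log N}=\frac{2ns}{n+s}.$$

*Proof.* Fix a rational $\varepsilon\in(0,1/s)$, on which the constants may now depend. For $v\ne0$, the set of $A\in\mathcal A$ with $\|\pi Av\|\le t\|v\|$ has measure $O(t^s)$, uniformly in $v$. By the Borel–Cantelli lemma, almost every $A$ admits $c>0$ such that
$$\|\pi Av\|\ge c\|v\|^{1-n/s-\varepsilon}\qquad(v\in\mathbb Z^n\setminus\{0\}).$$
Define $d$ by $N=d^{1+n/s+\varepsilon}$. The exponent in the last display is negative, so
$$N\|\pi Av\|\ge cd^2\qquad(v\in\mathbb Z^n,\ 0<\|v\|\le d).\tag{15}$$

*Lower bound.* By (15), there is $c'>0$ with $\frac12\|v\|^2+\kappa N\|\pi Av\|\ge c'd\|v\|$ for all integer $v$. For large $N$, the integer points within distance $c'd/2$ of $NA^\top B_0$ lie in $D$, and they are strict by (13). The set $NA^\top B_0$ is an $s$-dimensional ellipsoid with axes of order $N$. Hence $w_N(A)\gtrsim N^sd^{n-s}$.

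*Upper bound.* Let $G=\{v:\|v\|\le d,\ N\|\pi Av\|\le d^2\}$. Then
$$\operatorname{vol}(G)\gtrsim d^{n-s}(d^2/N)^s=d^{-s\varepsilon}.$$
By (15), the first minimum of $G$ is at least $\min\{1,c\}$. By Proposition 2.3(iii), its last minimum is $\lesssim\theta:=d^{s\varepsilon}$. It follows that $\mathbb Z^n+C\theta G=\mathbb R^n$ for a constant $C$.

Let $z\in Z$, let $q$ be its nearest point in $NA^\top B$, and put $a=z-q$. Choose $b\in C\theta G$ with $q+b\in\mathbb Z^n$. As $\theta d=o(N)$, the point $q+b$ lies in $D$ for large $N$. Every $q'\in NA^\top B$ satisfies
$$(q-q')^\top a\ge0,\qquad|(q-q')^\top b|\lesssim N\|\pi Ab\|\lesssim\theta d^2.$$
Since $z\in Z$, formula (12) with $v=b-a$ yields
$$0\le\tfrac12\|b\|^2-\tfrac12\|a\|^2+O(\theta d^2).$$
Thus $\|a\|\lesssim\theta d$. Counting the integer points within this distance of $NA^\top B$ gives $w_N(A)\lesssim N^s(\theta d)^{n-s}$.

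As $\varepsilon\to0$ through rational values, both exponents tend to $s+s(n-s)/(n+s)=2ns/(n+s)$. ∎

## 6. Conclusion

We have studied the number of minimal elements of a set-valued map generated by a strongly convex function and a grid of scenarios. This number is the size of the Newton subproblem of [12]. We obtained

(i) the upper bound $O(N^\gamma\log^nN)$, with $\gamma<2(m-1)$ in every dimension, valid along the whole run of the method (Theorem 4.4 and Corollary 4.5);

(ii) the exact worst-case order $N^\gamma$ when the efficient set lies in the interior of the scenario cube (Theorems 4.4 and 5.1); and

(iii) the exact exponent for almost every location problem (Theorem 5.2).

We have not determined whether a logarithmic factor is needed when the efficient set reaches or crosses the boundary of the cube. The lower bounds count the blocks of (1) as the method forms them, and do not exclude removing redundant blocks in structured problems. Future work may treat curved scenario sets and nonsmooth strongly convex functions, for which Lemmas 3.4 and 3.3(i), respectively, would have to be replaced.
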